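# Multi-class Linear Learning under Rank-Respecting Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two polynomial-time algorithms that learn linear-max functions of $n$ sub-experts, and hence $k$-class linear machines, from noisy labels. The noise may depend on the instance, but it must respect the target's ranking of the classes. Let $\eta_j$ bound the probability that the label is the worst of $j$ given classes, conditioned on its being one of them, and let $\eta=1-\prod_{j=2}^k(1-\eta_j)$.

The first algorithm is an on-line variant of Committee. Given the noise bounds, a margin $\delta$, and $\eta<1/2$, it makes at most $(1+\epsilon)\eta T+O(\ln n/(\epsilon\delta^2(1-2\eta)^6))$ expected mistakes in $T$ trials. The second needs no margin and no knowledge of the noise. It reaches error $\eta+\epsilon$ on every distribution of instances, in time polynomial in their bit length and $1/\epsilon$.

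If every pair of classes has Massart noise of rate $\nu<1/2$, then $\eta\le\nu/(1-\nu)$ for all $k$. If noise of rate $\nu<1/2$ only moves the label to the runner-up, then $\eta\le\nu$. Neither figure can be lowered as a worst-case guarantee over all $k$.

## 1 Introduction

This paper studies multi-class linear learning with noisy labels. The starting point is Mesterharm's Committee algorithm [Mes00]. On each trial, $n$ sub-experts score $k$ classes, and the target selects the class with the largest weighted vote. If the winner always leads by $\delta$, Committee makes $O(\ln n/\delta^2)$ mistakes, however many classes there are. Mesterharm conjectured that the algorithm tolerates some noise, and suggested adjusting its multiplier from trial to trial. He also noted that $\delta$ can be arbitrarily small.

For two classes there is a good theory of noise. If each label is flipped with an unknown, instance-dependent probability of at most $\nu<1/2$ (Massart noise), then error $\nu+\epsilon$ can be reached in polynomial time without a margin [DGT19]. With three or more classes, even a fixed and known confusion matrix can make learning superpolynomially hard for statistical query algorithms [DMRT25]. A confusion matrix, however, ignores the votes. It may prefer a hopeless class to one that nearly won.

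We consider noise that *respects the ranking*: each class is at least as likely to be the label as any class whose vote is no larger. We show that accuracy

$$\prod_{j=2}^k(1-\eta_j)-\epsilon$$

can then be reached in polynomial time, on every distribution of bounded-precision instances (Theorem 2). Here $\eta_j$ is the largest probability that the label is the worst of $j$ classes, given that it is one of them. The learner is not told the $\eta_j$, and its sample size is polylogarithmic in $k$ for fixed $n$. The table gives three cases. In each, the noise may vary arbitrarily within the stated limits.

| Rank-respecting noise | Error, up to $\epsilon$ |
|---|---|
| The label is the winner or, with probability at most $\nu<1/2$, the unique runner-up | $\nu$ |
| Every pair of classes has Massart rate at most $\nu<1/2$; put $\beta=\nu/(1-\nu)$ | $1-\frac{1-\beta}{1-\beta^k}\le\beta$ |
| The label is always among the top $m$ classes | $1-1/m$ |

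Each entry is the Bayes error of the worst noise allowed in its row, so no learner can guarantee less. As in the binary case, we match the noise bound, which may exceed the error of the target on the actual data.

When there is a margin and the noise bounds are known, a multiplicative update gives the same error rate on-line, against an adaptive adversary (Theorem 1). Its overhead is logarithmic in $n$ and free of $k$. Committee's margin condition suffices for error rates below $1/2$. For larger rates we require a margin around every possible label.

Both algorithms rest on one observation. Restricted to any set of classes, the label's expected vote is at least a certain rank-weighted average of the votes in that set. This is a convex constraint on the weights. Any weight vector that satisfies it can be used to discard classes without lowering the accuracy that we will eventually guarantee.

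## 2 Previous work

Polynomial-time learning of halfspaces under random classification noise is due to Blum, Frieze, Kannan and Vempala [BFKV98]. Diakonikolas, Gouleakis and Tzamos [DGT19] extended it to Massart noise. Both papers alternate between removing outliers and classifying part of the distribution, and Section 4 follows this plan. Our outlier removal adapts [BFKV98, DV04] from points to sets of points. For two classes, improving on the noise bound is hard for statistical query algorithms even when the target has very small error [NT22].

For binary problems with a margin, several algorithms divide a leaky hinge gradient by the current gap between the two classes [CKMY20, CKST24, DKTZ24]. The main term of our on-line update reduces to this rule when $k=2$. The closest earlier work is [DKTZ24], which gives an on-line binary algorithm. It also treats $k$-armed bandits whose expected rewards follow a linear ranking, and guarantees an advantage over choosing a random arm.

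A binary Massart learner can be applied to $k$ classes through a knockout tournament [BLR09]. Each round may lose a $\nu$ fraction of the surviving labels, so this guarantees accuracy about $(1-\nu)^{\log_2k}$, which tends to zero. Under the same assumption our accuracy is at least $(1-2\nu)/(1-\nu)-\epsilon$ for every $k$.

Other multi-class results assume a fixed confusion matrix and a margin [LR15], or restrict the distribution of instances [AZ26, DIM26]. The condition that choice probabilities follow the order of linear scores comes from Manski's work on discrete choice [Man75]. Ordered weighted averages have been used as convex ranking losses in [UBG09].

## 3 On-line algorithm

This section defines the noise model, describes the update, and proves the mistake bound.

### 3.1 Prediction scheme

An instance consists of vectors $x_1,\dots,x_n\in[0,1]^k$, one for each sub-expert, where $k\ge2$. They need not sum to one. The learner keeps a probability vector $w$, forms the votes $s=\sum_iw_ix_i$, and predicts a class with the largest vote.

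### 3.2 Target function and noise

The target has weights $\mu$ and votes $\zeta=\sum_i\mu_ix_i$. For the on-line algorithm, $\mu$ is a probability vector. The label $\rho$ is drawn from a distribution $P$ on the classes, which the learner does not see. We call $P$ *rank-respecting* if $\zeta(a)\ge\zeta(a')$ implies $P(a)\ge P(a')$.

A *menu* is a nonempty set $A$ of classes. A *worst* class of $A$ is any class that minimizes $\zeta$ on $A$. An *upper set* of $A$ is a nonempty $U\subseteq A$ whose votes are all at least as large as those in $A\setminus U$.

A *profile* is a sequence $V_0=0,V_1=1,V_2,\dots,V_k$ whose increments $d_j=V_j-V_{j-1}$ are nonnegative and nonincreasing. Its *rate* is $\eta=1-1/V_k$. We say that $P$ *obeys* $V$ at $\zeta$ if, for every menu $A$ of size $j\ge2$ and every worst class $a$ of $A$,

$$P(a)\le\frac{d_j}{V_j}P(A),\qquad\text{or equivalently}\qquad\frac{P(A\setminus\{a\})}{V_{j-1}}\ge\frac{P(A)}{V_j}.\tag{1}$$

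Since $V_2\le2$, such a $P$ is rank-respecting. Conversely, all rank-respecting noise has a profile.

**Lemma 1** *Take any nonempty collection of pairs $(\zeta,P)$ with $P$ rank-respecting. Let $\eta_j$ be the supremum of $P(a)/P(A)$ over these pairs, menus $A$ of size $j$ with $P(A)>0$, and worst classes $a$ of $A$. Then $V_j=\prod_{i=2}^j(1-\eta_i)^{-1}$, $j\ge1$, defines a profile that every pair obeys.*

**Proof:** Note that $\eta_1=1$. Let $|A|=j+1$, let $a$ be worst in $A$, and let $a'$ be any other class of $A$. Since $P(a')\ge P(a)$,

$$P(a)\le\eta_jP(A\setminus\{a'\})\le\eta_jP(A\setminus\{a\}).$$

Hence $\eta_{j+1}\le\eta_j/(1+\eta_j)$. Therefore $d_{j+1}=V_j\eta_{j+1}/(1-\eta_{j+1})\le V_j\eta_j=d_j$. Condition (1) holds because $d_j/V_j=\eta_j$. $\square$

**Lemma 2** *Let $1\ge\beta_1\ge\dots\ge\beta_{k-1}\ge0$. Suppose that, in every ordering of the classes by nonincreasing vote, their probabilities satisfy $p_{i+1}\le\beta_ip_i$. Then $P$ obeys the profile with $d_i=\beta_1\cdots\beta_{i-1}$. No learner can guarantee an error below the rate of this profile for all such noise.*

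**Proof:** Choose an ordering in which the given worst class is last in $A$, and let $A$ occupy positions $i_1<\dots<i_j$. Then $p_{i_{l+1}}\le\beta_{i_l}p_{i_l}\le\beta_lp_{i_l}$. It follows that $d_lp_{i_j}\le d_jp_{i_l}$ for each $l\le j$, and summing over $l$ gives (1). When the votes are distinct, $p_i=d_i/V_k$ is allowed. Every prediction is then wrong with probability at least $1-1/V_k$. $\square$

The rows of the table in Section 1 correspond to the sequences $(\nu/(1-\nu),0,\dots,0)$, $(\beta,\dots,\beta)$ and $(1,\dots,1,0,\dots,0)$. The algorithms use the noise model through the next lemma.

**Lemma 3** *Let $P$ obey $V$ at $\zeta$, and let $A$ be a menu of size $j$.*

*(i) Every upper set $U$ of $A$ has $P(U)\ge(V_{|U|}/V_j)P(A)$.*

*(ii) For every listing $a_1,\dots,a_j$ of $A$,*

$$\sum_{a\in A}P(a)\zeta(a)\ \ge\ \frac{P(A)}{V_j}\sum_{i=1}^jd_i\,\zeta(a_i).$$

**Proof:** For (i), delete the classes of $A\setminus U$ in order of increasing vote and apply (1) each time. For (ii), first suppose the listing has nonincreasing votes. By (i), the numbers $P(a_i)-d_iP(A)/V_j$ have nonnegative partial sums, and their total is zero. Summation by parts gives the inequality. Since the $d_i$ are nonincreasing, any other listing can only lower the right side. $\square$

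In particular, a class with the largest vote has probability at least $1-\eta$.

### 3.3 Updates

On each trial, rename the classes so that $s_1\ge\dots\ge s_k$. The prediction is class 1. Write $[j]=\{1,\dots,j\}$, and let $e_i$ be the $i$th unit vector in $\mathbb R^k$. For $j\ge2$ define

$$G_j(\rho)=\mathbf 1[\rho\le j]\Big(e_\rho-\frac1{V_j}\sum_{i\le j}d_ie_i\Big).$$

Lemma 3(ii) says that $\mathbb E\,G_j(\rho)\cdot\zeta\ge0$. We combine these vectors so that their product with the learner's own votes measures the 0-1 loss exactly. For $z_1>z_2\ge\dots\ge z_k$ and $2\le j\le k$, put

$$D_j=\sum_{i\le j}d_i(z_i-z_j),\qquad c_j=\frac1{D_j}-\frac1{D_{j+1}},\qquad g_z(\rho)=\sum_{j=2}^kc_jG_j(\rho),$$

where $1/D_{k+1}$ means $0$.

**Lemma 4** *The $c_j$ are nonnegative and sum to $1/(z_1-z_2)$. For every class $\rho$,*

$$g_z(\rho)\cdot z=\eta-\mathbf 1[\rho\ne1].$$

**Proof:** The first claim follows from $D_2=z_1-z_2$ and $D_{j+1}-D_j=V_j(z_j-z_{j+1})$.

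Let $\bar z_j=\sum_{i\le j}d_iz_i/V_j$. Then $\bar z_j=z_j+D_j/V_j$, and for $j<k$ also $\bar z_j=z_{j+1}+D_{j+1}/V_j$. Thus

$$c_j(z_\rho-\bar z_j)=\frac{z_\rho-z_j}{D_j}-\frac{z_\rho-z_{j+1}}{D_{j+1}}\quad(j<k),\qquad c_k(z_\rho-\bar z_k)=\frac{z_\rho-z_k}{D_k}-\frac1{V_k}.$$

The sum over $j\ge\max(\rho,2)$ telescopes to $\mathbf 1[\rho=1]-1/V_k$. $\square$

The vector $g_s$ is too large when the two leading classes nearly tie. In that case we raise the leading vote before forming $g$, and add a multiple of

$$h(\rho)=(\mathbf 1[\rho=1]-\mathbf 1[\rho=2])(e_1-e_2).$$

### 3.4 Ranked Committee code

**Initialization**

- The inputs are a profile $V$ of rate $\eta<1/2$, a margin $\delta$, and $\epsilon\in(0,1]$.
- Set $\theta:=1-2\eta$, $\gamma:=\theta^2\delta/2$, $B:=4/(\theta\gamma)$ and $\alpha:=\exp(2\epsilon/(3B^2))$.
- Set every $w_i:=1/n$.

**Trials**

- **Instance.** Receive $x_1,\dots,x_n$, compute $s$, and sort the classes.
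- **Prediction.** Predict class 1.
- **Update.** Receive $\rho$ and set

$$u:=\begin{cases}g_s(\rho)&\text{if }s_1-s_2\ge\gamma,\\[2pt] \dfrac2\theta\,g_{s+\gamma e_1}(\rho)+\dfrac{2\eta}\gamma\,h(\rho)&\text{otherwise.}\end{cases}$$

Multiply each $w_i$ by $\alpha^{u\cdot x_i}$ and normalize.

Using suffix sums, a trial takes $O(nk+k\log k)$ operations.

### 3.5 Mistake bound

An adversary chooses each instance and its label distribution, knowing the whole past. Let $M$ be the number of mistakes in the first $T$ trials.

**Theorem 1** *Suppose that on every trial the label distribution obeys a known profile $V$ of rate $\eta$.*

*(a) If $\eta<1/2$ and the target's largest vote always exceeds all its other votes by at least $\delta$, then for every $T$ Ranked Committee has*

$$\mathbb E\,M\le(1+\epsilon)\eta T+\frac{144\ln n}{\epsilon(1-2\eta)^6\delta^2}.$$

*(b) Let $\eta$ be arbitrary, and suppose the target vote of every class with positive probability differs from all other target votes by at least $\delta$. Use $\gamma=\delta/2$, $B=1/\gamma$, and $u=g_{s+\gamma e_1}(\rho)$ on every trial. Then*

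$$\mathbb E\,M\le(1+\epsilon)\eta T+\frac{9\ln n}{\epsilon\delta^2}.$$

**Proof:** We first show that on each trial, conditioned on the past,

$$\mathbb E\,u\cdot(\zeta-s)\ \ge\ 1-P(1)-\eta.\tag{2}$$

If $u=g_s(\rho)$, this is immediate from Lemmas 3(ii) and 4. Otherwise let $g=g_{s+\gamma e_1}(\rho)$. Lemma 4 gives $\sum_jc_j\le1/\gamma$ and

$$\mathbb E\,g\cdot(\zeta-s)=1-P(1)-\eta+\sum_jc_jR_j,\tag{3}$$

where

$$R_j=\mathbb E\,G_j\cdot(\zeta+\gamma e_1)=\mathbb E\,G_j\cdot\zeta+\gamma\Big(P(1)-\frac{P([j])}{V_j}\Big).$$

In case (b), a class of positive probability that is worst in a menu for $\zeta+\gamma e_1$ is also worst for $\zeta$, because $\gamma<\delta$. So $P$ obeys $V$ at $\zeta+\gamma e_1$. Lemma 3(ii) gives $R_j\ge0$, and (2) follows.

In case (a) we have $0\le s_1-s_2<\gamma\le\delta/2$, and

$$\mathbb E\,h\cdot(\zeta-s)=(P(1)-P(2))\big(\zeta(1)-\zeta(2)-(s_1-s_2)\big).\tag{4}$$

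Let $t$ be the target's winner, so that $P(t)\ge1-\eta$.

*Suppose $t=1$.* Both parts of Lemma 3 together give $R_j\ge0$, so (3) is at least $-\eta$. Also (4) is at least $\theta\delta/2$. Hence

$$\mathbb E\,u\cdot(\zeta-s)\ge-\frac{2\eta}\theta+\frac{2\eta}\gamma\cdot\frac{\theta\delta}2=0\ge1-P(1)-\eta.$$

*Suppose $t>1$.* For $j\ge t$, apply Lemma 3(ii) to the listing of $[j]$ with $1$ and $t$ exchanged. This gives

$$\mathbb E\,G_j\cdot\zeta\ge\frac{P([j])}{V_j}(1-d_t)\delta.$$

Since $d_t\le V_k-1\le2\eta$, we have $(1-d_t)\delta\ge\theta\delta\ge\gamma$, and so $R_j\ge0$. For $j<t$ we have $P([j])\le\eta$, so $R_j\ge\gamma(P(1)-\eta)$. As $P(1)\le\eta$, it follows that $\sum_jc_jR_j\ge P(1)-\eta$, and (3) is at least $\theta$. Because $P$ is rank-respecting, (4) is at least $-\eta\gamma$. Thus $\mathbb E\,u\cdot(\zeta-s)\ge2-2\eta^2\ge1$. This proves (2).

Next we bound the size of the update. Always $|G_j(\rho)\cdot x_i|\le1$ and $|h(\rho)\cdot x_i|\le1$. Moreover $|G_j(1)\cdot x_i|\le1-1/V_j\le\eta$. So in both cases of the theorem $|u\cdot x_i|\le B'$, where $B'=B$ on a mistake and $B'=\eta B$ otherwise.

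Let $\kappa=\ln\alpha$. By Hoeffding's lemma, the update lowers the relative entropy $\sum_i\mu_i\ln(\mu_i/w_i)$ by

$$\kappa\,u\cdot\zeta-\ln\sum_iw_ie^{\kappa u\cdot x_i}\ \ge\ \kappa\,u\cdot(\zeta-s)-\frac{\kappa^2B'^2}2.$$

The relative entropy starts at most $\ln n$ and is never negative. Summing over trials and using (2),

$$\frac{\ln n}\kappa\ge\mathbb E\,M-\eta T-\frac\epsilon3(\mathbb E\,M+\eta T).$$

For $\epsilon\le1$ this yields $\mathbb E\,M\le(1+\epsilon)\eta T+9B^2\ln n/(4\epsilon)$. Substituting the two values of $B$ finishes the proof. $\square$

With $\eta=0$ and $\epsilon=1$, part (a) recovers Committee's bound up to a constant factor.

## 4 Removing the margin

Now instances are drawn independently from an unknown distribution, and their entries are multiples of $2^{-b}$. Each instance $x$ has a rank-respecting label distribution $P_x$. The target $\mu$ is any vector in $\mathbb R^n$. Let $V$ be the profile given by Lemma 1 for the support of the distribution. The learner does not know $V$.

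Associate with class $a$ the integer point $v_a=2^b(x_1^a,\dots,x_n^a)$. We may assume that these $k$ points are distinct. To arrange this, add a sub-expert of target weight zero that gives class $a$ the score $a2^{-\lceil\log_2k\rceil}$, and increase $b$ if necessary. We identify a menu $A$ with its set of points, and write

$$\operatorname{width}_A(w)=\max_{a\in A}w\cdot v_a-\min_{a\in A}w\cdot v_a.$$

### 4.1 Prediction scheme

The hypothesis starts with the menu of all classes, applies a list of randomized rules that shrink it, and predicts any class that remains. The rules do not see the label. So, conditioned on $x$ and the current menu $A$, the label still has distribution $P_x$.

The learner maintains a profile $W$, which will satisfy $W\le V$. We measure a list of rules by the potential

$$\Phi=\mathbb E\,\frac{\mathbf 1[\rho\in A]}{W_{|A|}}.$$

For the empty list, $\Phi=1/W_k$. When every menu is a single class, $\Phi$ is the accuracy. The goal is to shrink the menus while losing little potential.

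### 4.2 Cutting a menu

Suppose $\operatorname{width}_A(w)\le1$. Let $s_a=w\cdot v_a$, let $s_{\min}$ and $s_{\max}$ be the extreme values on $A$, and let $A_\tau=\{a\in A:s_a>\tau\}$.

To *cut $A$ along $w$*, draw $\tau$ uniformly from $[s_{\min},s_{\min}+1]$. If $\tau<s_{\max}$, replace $A$ by $A_\tau$ with probability $W_{|A_\tau|}/W_{|A|}$. In all other cases leave $A$ unchanged.

**Lemma 5** *Let $|A|=j$, and let $s_{(1)}\ge\dots\ge s_{(j)}$ be the scores on $A$. For a fixed label $\rho$, the cut lowers $\mathbf 1[\rho\in A]/W_{|A|}$ in expectation by*

$$\ell(w)=\frac{\mathbf 1[\rho\in A]}{W_j}\Big(\sum_{i=1}^j\frac{W_i-W_{i-1}}{W_j}\,s_{(i)}-s_\rho\Big).$$

*This function is convex, vanishes at $0$, and satisfies $|\ell(w)-\ell(w')|\le\operatorname{width}_A(w-w')$. If $W\le V$ and every nonempty $A_\tau$ is an upper set of $A$ for the target, then $\mathbb E_{\rho\sim P_x}\ell(w)\le1-W_j/V_j$.*

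**Proof:** The expected decrease is

$$\frac1{W_j}\int_{s_{\min}}^{s_{\max}}\Big(\frac{W_{|A_\tau|}}{W_j}\mathbf 1[\rho\in A]-\mathbf 1[\rho\in A_\tau]\Big)d\tau.\tag{5}$$

The integral of $W_{|A_\tau|}$ is $\sum_i(W_i-W_{i-1})(s_{(i)}-s_{\min})$. For $\rho\in A$, the integral of $\mathbf 1[\rho\in A_\tau]$ is $s_\rho-s_{\min}$. This gives the formula.

The increments of $W$ are nonincreasing, so $\ell$ is a maximum of linear functions, one for each listing of $A$. Each is bounded in absolute value by the width. This proves convexity and the Lipschitz bound.

Finally, let $i=|A_\tau|$. By Lemma 3(i) and $V_i\ge W_i$, the expected integrand in (5) is at most

$$P_x(A)\Big(\frac{W_i}{W_j}-\frac{W_i}{V_j}\Big)\le1-\frac{W_j}{V_j}.$$

The interval has length at most 1, and $W_j\ge1$. $\square$

Call a cut *deep* if it replaces $A$ by $A_\tau$ and $\tau$ is at least the score of the centroid of the convex hull of $A$.

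**Lemma 6** *A cut is deep with probability at least $\operatorname{width}_A(w)/((n+1)W_k)$. On any instance, a sequence of cuts contains at most $H=O(n^2(b+\log n))$ deep ones.*

**Proof:** We use two classical facts about a convex body of dimension $m$. Its centroid is at least a $1/(m+1)$ fraction of the width from each of two parallel supporting hyperplanes. Also, every closed halfspace containing the centroid contains at least a $1/e$ fraction of the volume [Grü60].

The first fact gives the probability bound, since a proposed cut is accepted with probability at least $1/W_k$. By the second, a deep cut either lowers the dimension of the hull or multiplies its volume by at most $1-1/e$. An $m$-dimensional polytope with vertices in $\{0,\dots,2^b\}^n$ has volume between $1/m!$ and $(\sqrt n\,2^b)^m$. So each of the at most $n$ dimensions admits $O(n(b+\log n))$ deep cuts. $\square$

### 4.3 Transforming the sub-experts

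A useful cut needs both small loss and appreciable width. The next lemma changes coordinates so that every direction has appreciable width on average.

**Lemma 7** *Let $\varphi\in(0,1)$. There is a number $R$, polynomial in $n$, $b$ and $\log(1/\varphi)$, with the following property. From polynomially many samples of any distribution on menus of size at least two, one can compute in polynomial time a testable family $\mathcal G$ of menus and a rational $n\times r$ matrix $Z$, $1\le r\le n$, such that with probability at least $1-\varphi$:*

*(i) $\operatorname{width}_A(Zy)\le\|y\|_\infty$ for all $A\in\mathcal G$ and all $y$;*

*(ii) $\mathbb E\big[\mathbf 1[A\in\mathcal G]\operatorname{width}_A(Zy)\big]\ge1/R$ whenever $\|y\|_\infty=1$;*

*(iii) for $A\in\mathcal G$, all differences of points of $A$ lie in the column space of $Z$.*

*The number of samples depends only on $n$, $b$ and $\varphi$.*

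**Proof:** For each menu, compute a 2-approximate barycentric spanner of its set of differences [AK08]. This is a list of at most $n$ differences $f_l$ such that every difference is a combination of them with coefficients in $[-2,2]$. It can be found deterministically in polynomial time. The matrix $C_A=\sum_lf_lf_l^\top$ is nonzero and integral, has trace at most $n^24^b$, and satisfies

$$\frac{w^\top C_Aw}n\le\operatorname{width}_A(w)^2\le4n\,w^\top C_Aw.\tag{6}$$

Draw $N\ge2n$ menus, and put $\Gamma=4n^2\lceil\ln(Nn^24^b)\rceil$. Let $\Sigma$ be $1/N$ times the sum of $C_A$ over the retained menus, initially all of them, and let $\Sigma^+$ be its pseudoinverse. While some retained menu has $\operatorname{tr}(\Sigma^+C_A)>\Gamma$, discard it and recompute $\Sigma$.

The product of the nonzero eigenvalues of $N\Sigma$ is a positive integer, at most $(Nn^24^b)^n$. A removal either lowers the rank or multiplies this product by at most $e^{-\Gamma/N}$, because $\det(I-X)\le e^{-\operatorname{tr}X}$ for $0\preceq X\preceq I$. There are therefore at most $n+N/4<N$ removals, and the final $\Sigma$ is nonzero.

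Let $\mathcal G$ consist of the menus with $\operatorname{range}C_A\subseteq\operatorname{range}\Sigma$ and $\operatorname{tr}(\Sigma^+C_A)\le\Gamma$. It includes all retained menus, and its members satisfy $C_A\preceq\Gamma\Sigma$. If $w^\top\Sigma w=1$, the retained values $w^\top C_Aw$ sum to $N$ and are each at most $\Gamma$. So at least a $1/(2\Gamma)$ fraction of the sample satisfies

$$A\in\mathcal G\quad\text{and}\quad w^\top C_Aw\ge1/2.\tag{7}$$

The range condition can be written as $\operatorname{tr}(QC_A)\le0$, where $Q$ projects onto the kernel of $\Sigma$. Hence (7) is an intersection of three halfspaces in the entries of $C_A$, and such events have VC dimension $O(n^2)$. Take $N$ at least a large constant times $\Gamma^2(n^2+\ln(1/\varphi))$. A polynomial $N$ suffices, as $\Gamma$ is logarithmic in $N$. By uniform convergence, with probability $1-\varphi$ every event (7) has true probability at least $1/(4\Gamma)$. With (6) this gives, for all $w$,

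$$\mathbb E\big[\mathbf 1[A\in\mathcal G]\operatorname{width}_A(w)\big]\ge\frac{\sqrt{w^\top\Sigma w}}{4\Gamma\sqrt{2n}}.$$

Choose a rational $\Sigma$-orthogonal basis $t_1,\dots,t_r$ of the range of $\Sigma$, scaled so that $1\le t_i^\top\Sigma t_i\le4$. Let $Z$ have columns $t_i/(4n\Gamma)$. Then (iii) holds. For $\|y\|_\infty=1$ and $w=Zy$,

$$\frac1{16n^2\Gamma^2}\le w^\top\Sigma w\le\frac1{4n\Gamma^2}.$$

The upper bound and (6) give (i). The lower bound gives (ii) with $R=23n^2\Gamma^2$. $\square$

### 4.4 Menu Committee code

**Initialization**

- Set $\xi:=\epsilon^2/(6(n+1)RH)$.
- Split $\{2,\dots,k\}$ into $J=O(\xi^{-1}\log k)$ intervals $I$, each with $\max I\le(1+\xi/3)\min I$.
- Set $W_1=\dots=W_k:=1$, and start with an empty list of rules.

**Stages.** Each stage draws fresh examples and runs the current list on them to obtain menus.

1. Estimate $\Pr[|A|\in I]$ to within $\epsilon/(8J)$ for every $I$. If no estimate exceeds $\epsilon/(4J)$, output the list. Otherwise choose an $I$ whose estimate does.
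2. Apply Lemma 7 to the menus conditioned on $|A|\in I$, obtaining $\mathcal G$ and $Z$.
3. Form an empirical version of
$$L(y)=\mathbb E\big[\mathbf 1[A\in\mathcal G]\,\ell(Zy)\ \big|\ |A|\in I\big]$$
that is accurate to within $\xi$ on $[-1,1]^r$. Let $\hat y$ minimize it subject to $\|y\|_\infty=1$.
4. If the minimum is at most $2\xi$, append the rule "if $|A|\in I$ and $A\in\mathcal G$, cut $A$ along $Z\hat y$."
5. Otherwise multiply $W_{\max I}$ by $1+\xi/2$, replace $W$ by its least nondecreasing concave majorant, and empty the list. If now $W_k>1/\epsilon$, output any hypothesis.

### 4.5 Error bound

**Theorem 2** *Let $\epsilon\in(0,1/2)$. For every target $\mu\in\mathbb R^n$, every distribution of instances with $b$-bit entries, and every rank-respecting noise, Menu Committee outputs, with probability at least $1-\epsilon$, a randomized hypothesis with error at most*

$$1-\prod_{j=2}^k(1-\eta_j)+\epsilon.$$

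*It uses $\mathrm{poly}(n,b,\log k,1/\epsilon)$ examples and $\mathrm{poly}(n,b,k,1/\epsilon)$ time, and is not given the $\eta_j$.*

**Proof:** Assume for now that all the estimates and all calls to Lemma 7 succeed.

*The profile stays below $V$.* Initially $W\le V$. Suppose this holds at the start of a stage, and project $\mu$ orthogonally onto the column space of $Z$.

If the projection is nonzero, it is a positive multiple of $Zy^*$ for some $y^*$ with $\|y^*\|_\infty=1$. By Lemma 7(iii), $Zy^*$ orders every menu in $\mathcal G$ as the target does. If the projection is zero, the target votes are constant on each such menu, and we take any $y^*$ of norm one. In both cases the nonempty sets $A_\tau$ for $Zy^*$ are upper sets. Lemma 5 gives

$$L(y^*)\le\max_{j\in I}(1-W_j/V_j).$$

If step 5 is reached, then $L(y^*)>\xi$, so $V_j>(1+\xi)W_j$ for some $j\in I$. Let $j'=\max I$. Concavity gives $W_{j'}\le(j'/j)W_j$, and hence

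$$V_{j'}\ge V_j>\frac{1+\xi}{1+\xi/3}\,W_{j'}\ge(1+\xi/2)W_{j'}.$$

Thus $V$ is a nondecreasing concave majorant of the raised sequence. The new $W$ is therefore a profile with $W\le V$.

If the algorithm stops in step 5, then $1/V_k<\epsilon$ and any hypothesis meets the bound. Step 5 is executed $O(J\xi^{-1}\log(1/\epsilon))$ times, since each execution raises one of $J$ entries by a factor $1+\xi/2$.

*The list stays short.* Consider the rules appended since the list was last emptied. For the $l$th rule, let $q_l$ be the probability of $|A|\in I$ at its stage. Step 1 ensures $q_l\ge\epsilon/(8J)$.

Since $W_k\le1/\epsilon$, Lemmas 6 and 7(ii) show that this rule makes a deep cut on a random instance with probability at least $q_l\epsilon/((n+1)R)$. No instance receives more than $H$ deep cuts. Therefore

$$\sum_lq_l\le\frac{(n+1)RH}\epsilon,\tag{8}$$

and the list has at most $8J(n+1)RH/\epsilon^2$ rules.

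*The output is accurate.* By Lemma 5, the $l$th rule lowers $\Phi$ by $q_lL(\hat y)\le3\xi q_l$. By (8) and the choice of $\xi$, the total decrease is at most $\epsilon/2$. When step 1 outputs the list, $\Pr[|A|\ge2]\le3\epsilon/8$. Its accuracy is thus at least

$$\Phi-\Pr[|A|\ge2]\ \ge\ \frac1{W_k}-\epsilon\ \ge\ \frac1{V_k}-\epsilon\ =\ \prod_{j=2}^k(1-\eta_j)-\epsilon.$$

*The cost is polynomial.* Conditioning on $|A|\in I$ costs $O(J/\epsilon)$ examples per sample in expectation. By Lemmas 5 and 7(i), the function averaged in step 3 is bounded by 1 and is 1-Lipschitz on the cube. A grid and Hoeffding's inequality show that $O(\xi^{-2}(n\log(1/\xi)+\log(1/\varphi)))$ samples give the required accuracy with probability $1-\varphi$.

The sorted sum in $\ell$ is a nonnegative combination of the functions "sum of the $i$ largest scores." So the minimization consists of $2r$ linear programs of polynomial size, one for each facet of the cube.

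Each stage can be made to fail, or exceed its sampling budget, with probability $O(\varphi)$. The number of stages is polynomial in $n$, $b$, $\log k$, $1/\epsilon$ and $\log(1/\varphi)$. An inverse-polynomial $\varphi$ therefore makes the total failure probability at most $\epsilon$. We halt the algorithm if it exceeds these budgets. $\square$

## 5 Attributes and linear machines

A linear machine on attributes $z\in[0,1]^m$ gives class $j$ the vote $\sum_i\mu_i^jz_i$. As in [Mes00], it is a linear-max function of the $mk$ sub-experts $z_ie_j$, so both theorems apply. For nonnegative normalized weights, Theorem 1 holds with $\ln(mk)$ in place of $\ln n$. Theorem 2 gives the following.

**Corollary 1** *Consider $k$-class linear machines with arbitrary real weights, under any distribution of $b$-bit attributes. If the noise satisfies the condition of Lemma 2, then error $1-1/V_k+\epsilon$ can be reached in time $\mathrm{poly}(m,k,b,1/\epsilon)$, with probability at least $1-\epsilon$. If moreover $\beta_1<1$ and the class of rank $i$ always has probability exactly $d_i/V_k$, the hypothesis disagrees with the noiseless target with probability at most $\epsilon V_k/(1-\beta_1)$.*

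**Proof:** By Lemma 2, $\eta_j\le d_j/V_j$, so $\prod_j(1-\eta_j)\ge1/V_k$. Theorem 2 gives the first claim. For the second, the target has accuracy $1/V_k$ on every instance, and every other class has accuracy at most $\beta_1/V_k$. The hypothesis loses at most $\epsilon$ in accuracy overall, which bounds the probability of disagreement. $\square$

## 6 Conclusion

When noise follows the target's ranking, multi-class linear functions can be learned efficiently to accuracy $\prod_j(1-\eta_j)-\epsilon$. For the families in Lemma 2 this is the best possible worst-case guarantee, and for pairwise Massart noise it stays bounded away from zero as classes are added. With a margin and known noise bounds, adjusting Committee's multiplier to the gaps between its own votes attains the same rate on-line, under the conditions of Theorem 1.

The guarantee is weak when many losing classes are equally likely. For noise spread uniformly over all wrong classes, the product is at most $1/(k-1)$ even if the noise is rare. We have not determined how far the product can be improved in polynomial time for instance-dependent noise outside the families of Lemma 2. We also leave open whether Theorem 2 can be achieved with a single linear-max hypothesis.

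## References

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 74(1):97–114, 2008.

[AZ26] R. Adhikari and S. Zeng. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. arXiv:2605.18662, 2026.

[BFKV98] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22:35–52, 1998.

[BLR09] A. Beygelzimer, J. Langford, and P. Ravikumar. Error-correcting tournaments. In *ALT*, 2009.

[CKMY20] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. In *NeurIPS*, 2020.

[CKST24] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In *NeurIPS*, 2024.

[DGT19] I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

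[DIM26] I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

[DKTZ24] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Online learning of halfspaces with Massart noise. arXiv:2405.12958, 2024.

[DMRT25] I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. In *ICML*, 2025.

[DV04] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 68(2):335–373, 2004.

[Grü60] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10:1257–1261, 1960.

[LR15] U. Louche and L. Ralaivola. Unconfused ultraconservative multiclass algorithms. arXiv:1506.07254, 2015.

[Man75] C. F. Manski. Maximum score estimation of the stochastic utility model of choice. *J. Econometrics*, 3(3):205–228, 1975.

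[Mes00] C. Mesterharm. A multi-class linear learning algorithm related to Winnow. In *NIPS 12*, 2000.

[NT22] R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. In *COLT*, 2022.

[UBG09] N. Usunier, D. Buffoni, and P. Gallinari. Ranking with ordered weighted pairwise classification. In *ICML*, 2009.
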